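# On the spectrum of high-dimensional realized covariance matrices with asynchronous multiple transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several trades share a time stamp, their prices are usually averaged before a covariance matrix is computed. Wang, Xia and Zhou (2019) proved a Marčenko–Pastur law for the resulting pre-averaged, time-variation adjusted (PA-ATVA) matrix. They restricted the leverage effect, the largest eigenvalue, the trading times and the window length, and left open the case of stock-specific numbers of trades without pre-averaging. We determine the spectral distribution for every window length, allowing noise of the same order as the signal and a separate stochastic volatility with arbitrary leverage for each stock. In the open case, independent trading multiplies the integrated covariance (ICV) matrix entrywise by an explicit matrix. For class $\mathcal C$ processes with a nonzero limiting spectrum, diverging windows and negligible noise, the Marčenko–Pastur law holds if and only if $\|\mathrm{ICV}\|=o(p)$, whatever the trading times. We identify the limit when this condition fails, and give a modified matrix that does not need it.

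## 1. Introduction

Let $X_t$ be the vector of latent log prices of $p$ stocks. We assume that

$$dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad t\in[0,1],\tag{1.1}$$

where $W$ is a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and $\mu$ and $\Theta$ are progressively measurable. The risk accumulated over the period is described by $\mathrm{ICV}=\int_0^1\Theta_t\Theta_t^{\mathrm T}dt$. Realized covariance matrices are inconsistent when $p$ is comparable to the number of returns, so one asks how their spectra are related to that of ICV. Most answers concern the following class of Zheng and Li (2011).

**Definition 1.1.** The process $X$ is in class $\mathcal C$ if $\Theta_t=\gamma_t\Lambda$, where $\gamma$ is a scalar process, $\Lambda$ is nonrandom, and $\Sigma=\Lambda\Lambda^{\mathrm T}$ has trace $p$. In this case $\mathrm{ICV}=\theta_p\Sigma$ with $\theta_p=\int_0^1\gamma_t^2dt$.

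The benchmark is the sample covariance matrix of $M$ independent $N(0,A)$ vectors. Suppose that $p/M\to c$ and that the empirical spectral distribution (ESD) of $A$ tends to $H$. By Silverstein (1995), the sample ESD tends almost surely to a law $\mathrm{MP}(c,H)$, whose Stieltjes transform satisfies

$$m(z)=\int\frac{dH(\tau)}{\tau\{1-c(1+zm(z))\}-z}.\tag{1.2}$$

Zheng and Li (2011) removed $\gamma$ by dividing each return by its length, and obtained (1.2) for this time-variation adjusted (TVA) matrix. Xia and Zheng (2018) handled microstructure noise by the pre-averaging method of Jacod et al. (2009).

Wang, Xia and Zhou (2019), henceforth WXZ, allowed several trades in each of $n$ time stamps. A journal version is Wang et al. (2025); our numbering and comparisons refer to the arXiv text. Their Theorems 2.2 and 2.3 give (1.2) for the PA-ATVA matrix with window length $h$. Besides class $\mathcal C$, they require that:

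- $\gamma$ depends on only $O(p^{\delta_1})$ coordinates of $W$, and $\|\mathrm{ICV}\|=O(p^{\delta_2})$, with $\delta_1+\delta_2<1/2$;
- the number of trades per stamp is bounded;
- under asynchronous trading, each stock trades within $o(1/(nh))$ of the end of each stamp;
- $h\asymp n^\beta$ with $\beta>(3+\ell)/(2\ell+2)$, where the noise has $4\ell\ge12$ moments.

Their Theorem 2.1 treats $h=1$ for synchronous trades. In their Section 4.1, simulations show that its conclusion fails when the numbers of trades differ across stocks, and the limit is posed as an open problem.

Outside class $\mathcal C$, Heinrich and Podolskij (2014) and Mei, Wang and Yao (2021) studied realized covariance matrices of synchronous data, the latter for simultaneously diagonalizable covariances. Chakrabarti and Sen (2022) considered the Hayashi–Yoshida matrix. Liu et al. (2025) allowed general leverage for spot volatility by freezing the covolatility on a shrinking interval, and noted that the general integrated case is unresolved. Ding and Zheng (2024) observed that strong factors prevent self-normalization from recovering the volatility, and corrected this by projecting the factors out.

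We first obtain the spectral distribution of the PA-ATVA matrix for every $h\ge1$, in a model larger than class $\mathcal C$ (Theorem 2.1). We then solve the open problem explicitly for independent trading patterns, with or without strong factors (Theorem 2.2). Next, we replace the four requirements above by $\|\mathrm{ICV}\|=o(p)$, $h/\sqrt n\to\infty$ and slightly more than four noise moments (Theorem 2.3 and Proposition 2.1). The first of these conditions is necessary, and the second cannot be weakened in general.

We write $F^A$ for the ESD of $A$ and $\lambda_l(A)$ for its $l$th largest eigenvalue. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$, the diagonal part is $\operatorname{diag}A$, and $A\circ B$ is the entrywise product. The Stieltjes transform of $F$ is $m_F(z)=\int(\tau-z)^{-1}dF(\tau)$. The notation $F_p\approx F_p'$ means that the Lévy distance tends to zero almost surely as $p\to\infty$. Models for different $p$ live on one probability space and may be related in any way.

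Section 2 states the main results, Section 3 introduces the modified matrix, and Section 4 concludes. The proofs are in the appendices.

## 2. Main results

Put $t_j=j/n$. Stock $q$ trades $L_j^{(q)}\ge1$ times in $(t_{j-1},t_j]$, and each trade reveals the $q$th coordinate of $Y=X+\varepsilon$. For $0<u\le1$, let $\phi_j^{(q)}(u)$ be the fraction of these trades that occur strictly before $t_{j-1}+u/n$. We call $\phi_j^{(q)}$ a *pattern*, and the collection of all trading times the *scheme*. The *regular scheme* has a single trade at each $t_j$, so that $\phi\equiv0$.

For a process $V$, let $\overline V_j^{(q)}$ be the average of $V^{(q)}$ over the trades in stamp $j$. Throughout, $h\ge1$ is an integer and

$$M=\lfloor n/(2h)\rfloor,\qquad p/M\to c\in(0,\infty).$$

Set $\Delta\widetilde V_{2i}=h^{-1}\sum_{l=1}^h(\overline V_{(2i-1)h+l}-\overline V_{(2i-2)h+l})$. With the convention $0/0=0$, the PA-ATVA matrix of WXZ is

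$$\mathcal B_M=\frac{\bar w}{M}\sum_{i=1}^M\frac{y_iy_i^{\mathrm T}}{w_i},\qquad y_i=\sqrt{3M}\,\Delta\widetilde Y_{2i},\quad w_i=\frac{|y_i|^2}{p},\quad\bar w=\frac1M\sum_iw_i.\tag{2.1}$$

Their ATVA matrix is $\mathcal A=\mathcal B_M/3$ with $h=1$ and no noise.

Let $\delta=2h/n$ and $I_i=((i-1)\delta,i\delta]$. Writing each price as a sum of increments gives $\Delta\widetilde X_{2i}=\int_{I_i}G_t\,dX_t$, where $G_t=\operatorname{diag}(g_1(t),\dots,g_p(t))$. For $t=t_{j-1}+u/n$ and $1\le l\le h$,

$$g_q(t)=\begin{cases}\{l-1+\phi_j^{(q)}(u)\}/h,&j=(2i-2)h+l,\\ \{h-l+1-\phi_j^{(q)}(u)\}/h,&j=(2i-1)h+l.\end{cases}\tag{2.2}$$

Thus $0\le g_q\le1$, and $g_q$ has total variation at most 2 on each $I_i$.

### 2.1. The PA-ATVA matrix with an arbitrary window length

In the assumptions below, the constant $C_0\ge8$ and the positive sequence $\eta_p\to0$ are nonrandom.

- **(A.i)** $\Theta_t=\Gamma_t\Lambda_t$, where $\Gamma_t=\operatorname{diag}(\gamma_t^{(1)},\dots,\gamma_t^{(p)})$ is progressively measurable and the path $(\Lambda_t)$ is $\mathcal F_0$-measurable. Put $\Sigma_t=\Lambda_t\Lambda_t^{\mathrm T}$.
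- **(A.ii)** $|\mu_t^{(q)}|\le C_0$, and both $|\gamma_t^{(q)}|$ and $(\Sigma_t)_{qq}$ lie in $[1/C_0,C_0]$.
- **(A.iii)** Almost surely, $\lim_{K\to\infty}\limsup_p\,p^{-1}\int_0^1\|\Gamma_t-\Gamma_{\lfloor Kt\rfloor/K}\|_F^2\,dt=0$.
- **(A.iv)** $\sup_t\|\Sigma_t\|\le\eta_pp$.
- **(B.i)** One of the following holds.
  - (a) The scheme is $\mathcal F_0$-measurable, and almost surely $\min_i\int_{I_i}\|G_t\|_F^2dt\ge p\delta/C_0$ for large $p$.
  - (b) $h\to\infty$, and the scheme is arbitrary. In this case $G$ denotes from now on the kernel (2.2) of the regular scheme.
- **(B.ii)** $\sqrt{3M}\,\Delta\widetilde\varepsilon_{2i}=\xi_i+r_i$, where $(pM)^{-1}\sum_i|r_i|^2\to0$ almost surely. Given $\mathcal F_1$, the $\xi_i$ are independent and centered, with $\mathcal F_0$-measurable covariances $N_i$. For some $\kappa>4$ and all symmetric $B$ with $\|B\|\le1$,
$$E(|\xi_i^{(q)}|^\kappa\mid\mathcal F_1)\le C_0,\qquad\|N_i\|\le\eta_pp,\qquad\operatorname{Var}(\xi_i^{\mathrm T}B\xi_i\mid\mathcal F_1)\le\eta_pp^2.$$

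Under (A.i), every volatility may depend on all coordinates of $W$. Assumption (A.iii) holds if, as in WXZ, $\gamma$ converges uniformly to a piecewise continuous process. By (2.2), the lower bound in (B.i)(a) is automatic if $h\ge2$ or if trades are equally spaced within stamps. Under (B.i)(b), the trading times may depend on the whole price path.

We call the noise *negligible* if (B.ii) holds with $\xi_i=0$. WXZ derive a stronger property from their assumptions, namely $\max_{i,q}\sqrt p\,|\Delta\widetilde\varepsilon_{2i}^{(q)}|\to0$.

**Proposition 2.1.** *Let $\kappa>4$ and $\epsilon>0$.*

*(a) Suppose that each sequence $(\overline\varepsilon_j^{(q)})_j$ is centered, with $\kappa$th absolute moments at most $C$ and $\rho$-mixing coefficients $\rho(r)\le Cr^{-\epsilon}$. These conditions may be imposed conditionally on the scheme. If $h/\sqrt n\to\infty$, the noise is negligible.*

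*(b) Suppose that the scheme is $\mathcal F_0$-measurable. Given $\mathcal F_1$, let the errors be centered and independent across trades and stocks, with nonrandom variances $\sigma_q^2$ and $\kappa$th absolute moments at most $C(h^2/n)^{\kappa/2}$. Then (B.ii) holds with*
$$N_i=\frac{3M}{h^2}\operatorname{diag}\Big(\sigma_q^2\sum_{j:\,t_j\in I_i}1/L_j^{(q)}\Big)_{q\le p}.$$

For nonnegative definite $A_1,\dots,A_M$, let $\mathrm{DE}[A_i]$ be the distribution on $[0,\infty)$ whose Stieltjes transform at $-x$ is $p^{-1}\operatorname{tr}T$ for all large $x$. Here $T$ is the nonnegative definite solution of

$$T=\Big(x\mathbf I+\frac1M\sum_{i=1}^M\frac{A_i}{1+M^{-1}\operatorname{tr}(A_iT)}\Big)^{-1}.\tag{2.3}$$

This is the usual deterministic equivalent for independent vectors with covariances $A_i$ (Wagner et al. 2012; Yin 2018). Lemma D.4 shows that it is well defined, and that it equals $\mathrm{MP}(p/M,F^A)$ when all $A_i=A$. Finally, put

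$$\Psi_i=3M\int_{I_i}G_t\Theta_t\Theta_t^{\mathrm T}G_t\,dt+N_i,\qquad\tau_i=\frac{\operatorname{tr}\Psi_i}{p},\qquad\bar\tau=\frac1M\sum_i\tau_i.\tag{2.4}$$

**Theorem 2.1.** *Under (A.i)–(A.iv), (B.i) and (B.ii),*
$$F^{\mathcal B_M}\approx\mathrm{DE}[\bar\tau\,\Psi_i/\tau_i].$$

**Remark 2.1.** The $\Psi_i$ are computed from the realized volatility paths. Under leverage, the returns need not be Gaussian or independent given those paths. For class $\mathcal C$ with synchronous trades and no noise, $\bar\tau\Psi_i/\tau_i=\bar\tau\Sigma$. This gives the rescaled Marčenko–Pastur law of Theorem 2.1 in WXZ.

**Remark 2.2.** The theorem covers $h\sim\vartheta\sqrt n$, that is, $p\asymp\sqrt n$. In this regime Xia and Zheng (2018) treated the unnormalized matrix with one trade per stamp. For example, take class $\mathcal C$ with $\gamma\equiv1$ and $F^\Sigma\to H$, and let $L_j^{(q)}\equiv L_0$ and $\sigma_q\equiv\sigma>0$ in Proposition 2.1(b). The limit is $\mathrm{MP}(c,H')$, where $H'$ is $H$ translated by $3\sigma^2/(\vartheta^2L_0)$. So the condition $h/\sqrt n\to\infty$ cannot be dropped if (1.2) is to hold with $H$.

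### 2.2. Stock-specific numbers of transactions

Theorem 2.1 already covers asynchronous trading with $h=1$. The answer becomes explicit under the following assumption.

- **(B.iii)** The patterns $\phi_j^{(q)}$ are $\mathcal F_0$-measurable and mutually independent, and their laws do not depend on $j$.

With $\psi^{(q)}=\phi_1^{(q)}-1/2$, define

$$\Omega_{qr}=1+\frac1{h^2}\Big(3E\int_0^1\psi^{(q)}\psi^{(r)}du-\frac14\Big),\qquad\omega_p=\frac{\operatorname{tr}(\Sigma\circ\Omega)}p.\tag{2.5}$$

To allow for strong factors, choose $k=o(p)$ such that $\lambda_{k+1}(\Sigma)=o(p)$. Since $\operatorname{tr}\Sigma=p$, the choice $k=\lfloor\sqrt p\rfloor$ always works. Let $\Pi$ project onto $k$ leading eigenvectors of $\Sigma$. Put $\Sigma'=(\mathbf I-\Pi)\Sigma$, and let $\Xi_t=\Pi\Lambda W_t$ be the factor process. With $f_i=\sqrt{3/\delta}\int_{I_i}G_t\,d\Xi_t$, set

$$D_i=\operatorname{diag}\big(\operatorname{Var}(f_i^{(q)}\mid\Xi)\big)_{q\le p},\qquad\zeta_i=\frac{\operatorname{tr}(\Sigma'\circ\Omega)+E(|f_i|^2\mid\Xi)}p.$$

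**Theorem 2.2.** *Let $X$ be in class $\mathcal C$. Assume (A.i)–(A.iii), (B.iii) and negligible noise.*

*(a) If $\|\Sigma\|=o(p)$, then $F^{\mathcal B_M}\approx\mathrm{MP}(p/M,F^{\mathrm{ICV}\circ\Omega})$.*

*(b) With no bound on $\|\Sigma\|$, if $\liminf_p\operatorname{tr}\Sigma'/p>0$, then*
$$F^{\mathcal B_M}\approx\mathrm{DE}\big[\theta_p\omega_p\,\zeta_i^{-1}(\Sigma'\circ\Omega+D_i)\big].$$

Part (b) shows that even a single strong factor affects the bulk of the spectrum. It makes the normalization $\zeta_i$ random, and asynchronous trading turns part of it into the apparently idiosyncratic variance $D_i$.

**Corollary 2.1.** *In Theorem 2.2(a), let $h=1$ and let there be no noise. Suppose that stock $q$ trades at $t_{j-1}+l/(nL_j^{(q)})$ for $1\le l\le L_j^{(q)}$, and that the $L_j^{(q)}$ are independent copies of $L$. Then*
$$F^{\mathcal A}\approx\mathrm{MP}\big(p/M,\;F^{a_0\mathrm{ICV}+a_1\operatorname{diag}\mathrm{ICV}}\big),$$
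*where, with $L'$ an independent copy of $L$,*
$$a_0=\frac13-\frac{EL^{-2}}6+\frac{(EL^{-1})^2}4+\frac{E\operatorname{lcm}(L,L')^{-2}}{12},\qquad a_0+a_1=\frac13+\frac{EL^{-2}}6.$$
*Moreover, $a_1>0$ unless $L$ is constant.*

**Remark 2.3.** Correlations shrink by the factor $a_0/(a_0+a_1)$, a form of the Epps (1979) effect. The adjusted ATVA matrix of WXZ divides by an estimate of $a_0+a_1$, which corrects the variances only. In their experiment $L$ is uniform on $\{1,\dots,5\}$. To four decimals, $a_0=0.3454$ and $a_1=0.0367$, so the population matrix after adjustment is about $0.904\,\mathrm{ICV}+0.096\operatorname{diag}\mathrm{ICV}$.

### 2.3. A necessary and sufficient condition for the Marčenko–Pastur equation

**Theorem 2.3.** *Let $X$ be in class $\mathcal C$ and satisfy (A.i)–(A.iii). Let $h\to\infty$, let the noise be negligible, and let the scheme be arbitrary. Suppose that $F^\Sigma\to\breve H$ and that $\theta_p\to\theta$ almost surely, so that $F^{\mathrm{ICV}}\to H=\breve H(\cdot/\theta)$.*

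*(a) If $\|\Sigma\|=o(p)$, then $F^{\mathcal B_M}\to\mathrm{MP}(c,H)$ almost surely.*

*Suppose in addition that $\breve H$ is not the point mass at zero.*

*(b) If $\lambda_l(\Sigma)/p\to\alpha_l$ for each $l$, put $\zeta=1+\sum_l\alpha_l(Z_l^2-1)$, with independent standard normal $Z_l$. Then $F^{\mathcal B_M}$ converges almost surely. For $z<0$, the Stieltjes transform $m$ of the limit is given by the unique solution with $b>0$ of*
$$m=\int\frac{dH(\tau)}{\tau b-z},\qquad E_\zeta\,\frac1{b\zeta+c(1+zm)}=1.\tag{2.6}$$

*(c) If $\|\Sigma\|/p\not\to0$, then almost surely $F^{\mathcal B_M}$ does not converge to $\mathrm{MP}(c,H)$.*

Part (a) contains Theorems 2.2 and 2.3 of WXZ. Equations of the form (2.6) are known for weighted sample covariance matrices (El Karoui 2009; Zheng and Li 2011). Here the weights $1/\zeta$ are created by the normalization itself. For instance, (1.2) fails when all pairs of stocks have the same fixed correlation in $(0,1)$.

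## 3. A group-normalized estimator

The failure in Theorem 2.3(c) occurs because a single squared length no longer estimates the volatility. As in spot volatility estimation, one can use a local average instead.

Partition $\{1,\dots,M\}$ into groups of consecutive indices with sizes between $\ell$ and $2\ell$, where $\ell\to\infty$ and $\ell=o(M)$. Let $w_i^\sharp$ be the average of the $w_j$ over the group containing $i$, and define

$$\mathcal B_M^\sharp=\frac{\bar w}M\sum_{i=1}^M\frac{y_iy_i^{\mathrm T}}{w_i^\sharp}.$$

Unlike the projection method of Ding and Zheng (2024), this uses the regularity of volatility in time and needs no estimate of the factors.

**Theorem 3.1.** *Under the assumptions stated before part (a) of Theorem 2.3, and with no condition on $\|\Sigma\|$, $F^{\mathcal B_M^\sharp}\to\mathrm{MP}(c,H)$ almost surely.*

## 4. Conclusion

We have identified three ways in which (1.2) can fail within class $\mathcal C$. With bounded windows, asynchronous trading shrinks the correlations. With windows of order $\sqrt n$, noise enters through the reciprocal numbers of trades. With eigenvalues of order $p$, normalization introduces random weights. Leverage has no effect on the equation, and neither do the trading times once the window diverges and the noise is negligible.

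These results concern the first-order behavior of the spectrum. They do not cover price-dependent correlations, or price-dependent trading times with bounded $h$.

## Appendix A. Proofs of Theorem 2.1 and Proposition 2.1

In all proofs, $C$ is a constant that does not depend on $p$, $i$ or $K$, and limits of random quantities are almost sure. For a $p\times M$ matrix $U=(u_i)$ with columns $u_i$, put

$$\|U\|_*^2=\frac1{pM}\sum_i|u_i|^2,\qquad s(U)=\frac1p\operatorname{tr}\Big(\frac{UU^{\mathrm T}}M+x\mathbf I\Big)^{-1},\qquad s[A_i]=m_{\mathrm{DE}[A_i]}(-x).$$

The distributions that we compare have bounded means, so they are tight. A subsequential limit is determined by its transform at $-x$ for large rational $x$. To prove a relation $\approx$, it therefore suffices to compare transforms at each fixed, sufficiently large $x\ge1$.

For a diagonal process $\Gamma'$, let $v_i(\Gamma')=\sqrt{3M}\int_{I_i}G_t\Gamma'_t\Lambda_t\,dW_t$, and put $v_i=v_i(\Gamma)$. If $\Gamma'$ is bounded, the entries of $v_i(\Gamma')$ have bounded moments of every order, by the Burkholder–Davis–Gundy inequality. Define

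$$\epsilon_K=\frac1K+\limsup_p\Big(\frac1p\int_0^1\|\Gamma_t-\Gamma_{\lfloor Kt\rfloor/K}\|_F^2dt\Big)^{1/2},$$

which tends to zero by (A.iii). We deduce Theorem 2.1 from three propositions.

**Proposition A.1.** *Assume (A.i), (A.ii) and (B.ii). If the patterns are $\mathcal F_0$-measurable, or if (B.i)(b) holds, then*
$$\|(y_i-v_i-\xi_i)\|_*\to0.\tag{A.1}$$
*For uniformly bounded, progressively measurable diagonal processes $\Gamma'$,*
$$\|(v_i(\Gamma'))\|_*^2\le\frac Cp\int_0^{M\delta}\|\Gamma'_t\|_F^2dt+o(1).\tag{A.2}$$

*Proof.* Under (B.i)(b), let $o_{jq}$ be the oscillation of $X^{(q)}$ on $[t_{j-1},t_j]$. For every scheme, $|\overline X_j^{(q)}-X_{t_j}^{(q)}|\le o_{jq}$. By Cauchy–Schwarz, passing to the regular scheme changes $(\sqrt{3M}\Delta\widetilde X_{2i})$ by a matrix whose squared $*$-norm is at most

$$\frac6h\cdot\frac1n\sum_{j=1}^n\Big(\frac np\sum_qo_{jq}^2\Big).$$

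The variables in parentheses have bounded conditional moments of every order given $\mathcal F_{t_{j-1}}$. By Lemma D.2, the expression is $O(1/h)$.

In either case, the drift contributes $O(\sqrt M\delta)=o(1)$ to each entry of $y_i$. Together with (B.ii), this proves (A.1).

The variables $p^{-1}\{|v_i(\Gamma')|^2-3M\int_{I_i}\|G_t\Gamma'_t\Lambda_t\|_F^2dt\}$ are martingale differences with bounded moments. Also $\|G_t\Gamma_t'\Lambda_t\|_F^2\le C_0\|\Gamma'_t\|_F^2$. Lemma D.2 now gives (A.2). ∎

**Proposition A.2.** *Under the assumptions of Theorem 2.1, $M^{-1}\sum_i|w_i-\tau_i|\to0$.*

*Proof.* Let $v_{i,t}$ be the integral defining $v_i$, stopped at $t$. By Itô's formula,

$$|v_i|^2-\operatorname{tr}(\Psi_i-N_i)=2\sqrt{3M}\int_{I_i}v_{i,t}^{\mathrm T}G_t\Theta_t\,dW_t.$$

Since $\|G_t\Theta_t\|^2\le C\eta_pp$, the right side has second moment at most $C\eta_pp^2$ given $\mathcal F_{(i-1)\delta}$. Its absolute value divided by $p$ thus has conditional mean at most $C\sqrt{\eta_p}$, and it has bounded moments. By Lemma D.2, the average of these variables tends to zero.

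Next consider $p^{-1}\big|2v_i^{\mathrm T}\xi_i+|\xi_i|^2-\operatorname{tr}N_i\big|$. These variables have bounded moments of order $\kappa/2>2$. Given $\mathcal F_1$ and $\xi_1,\dots,\xi_{i-1}$, their means are at most $\sqrt{\eta_p}\,(1+2|v_i|/\sqrt p)$. Their average tends to zero by Lemma D.2 and (A.2).

Hence $M^{-1}\sum_i\big||v_i+\xi_i|^2/p-\tau_i\big|\to0$. The claim follows from (A.1) and Lemma D.1(ii). ∎

**Proposition A.3.** *Under the assumptions of Theorem 2.1, for any $\mathcal F_1$-measurable weights $\pi_i\in[0,C]$,*
$$s\big((\pi_i(v_i+\xi_i))\big)-s[\pi_i^2\Psi_i]\to0.$$

*Proof.* Let $\xi_i'=N_i^{1/2}Z_i$, where the $Z_i$ are standard Gaussian vectors independent of each other and of everything else. We apply Lemma D.3 given $\mathcal F_1$. Both $\nu(v_i+\xi_i)$ and $\nu(v_i+\xi_i')$ are at most $C\sqrt{\eta_p}\,(p+\sqrt p\,|v_i|)$. By (A.2), we may therefore replace $\xi_i$ by $\xi_i'$.

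Fix $K$. Let $\mathcal P_K$ be the set of pairs $(\Gamma',\pi')$ of the following kind. The diagonal function $\Gamma'$ is nonrandom and constant on each $[l/K,(l+1)/K)$, with entries in $K^{-1}\mathbb Z\cap[-C_0-1,C_0+1]$. The vector $\pi'$ lies in $(K^{-1}\mathbb Z\cap[0,C])^M$. Then $|\mathcal P_K|\le e^{C_Kp}$.

Write $\Psi_i(\Gamma')$ for (2.4) with $\Gamma'$ in place of $\Gamma$. For a fixed pair, and given $\mathcal F_0$, the vectors $\pi_i'(v_i(\Gamma')+\xi_i')$ are independent centered Gaussians. Their covariances $\pi_i'^2\Psi_i(\Gamma')$ have traces at most $Cp$ and norms at most $C\eta_pp$. By Lemma D.4(ii), for every $\epsilon>0$ and large $p$,

$$P\Big(\max_{\mathcal P_K}\big|s\big((\pi_i'(v_i(\Gamma')+\xi_i'))\big)-s[\pi_i'^2\Psi_i(\Gamma')]\big|>\epsilon\Big)\le2\exp\Big(C_Kp-\frac{\epsilon^2p}{C\eta_p}\Big).\tag{A.3}$$

The bound is summable because $\eta_p\to0$. Hence the maximum tends to zero.

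Round the entries of $\Gamma_{\lfloor Kt\rfloor/K}$ and of $\pi$ down to multiples of $1/K$. This gives a random element $(\Gamma^K,\pi^K)$ of $\mathcal P_K$. Since $\Gamma^K$ is an adapted step process and commutes with $G$,

$$v_i(\Gamma^K)=\sqrt{3M}\sum_l\Gamma^K_{l/K}\int_{I_i\cap[l/K,(l+1)/K)}G_t\Lambda_t\,dW_t.$$

So this Itô integral equals the term of (A.3) indexed by the realized value of $\Gamma^K$. The difference in (A.3) therefore tends to zero at $(\Gamma^K,\pi^K)$.

It remains to undo the rounding. Lemma D.2 shows that $\|(\xi_i')\|_*$ is eventually bounded by a constant. With (A.2) and Lemma D.1(i), this gives

$$\limsup_p\big|s\big((\pi_i(v_i+\xi_i'))\big)-s\big((\pi_i^K(v_i(\Gamma^K)+\xi_i'))\big)\big|\le C\epsilon_K.$$

For the deterministic equivalents, freeze the realized coefficients. Form the same two families of vectors from a new Brownian motion and new Gaussian noise, shared by both families. The Itô isometry and Lemma D.4(iii) give $\limsup_p|s[\pi_i^2\Psi_i]-s[(\pi_i^K)^2\Psi_i(\Gamma^K)]|\le C\epsilon_K$. Now let $K\to\infty$. ∎

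*Proof of Theorem 2.1.* By (A.ii), (B.i) and (B.ii), we have $\tau_i\le C$, and $\min_i\tau_i\ge\tau_0:=C_0^{-4}$ for large $p$. Put $\pi_i^2=\bar\tau/\max(\tau_i,\tau_0)$. Proposition A.2, Lemma D.1(iii) and (A.1) give

$$\big\|\big(\sqrt{\bar w/w_i}\,y_i-\pi_i(v_i+\xi_i)\big)\big\|_*\to0.$$

Lemma D.1(i) and Proposition A.3 complete the proof. ∎

*Proof of Proposition 2.1.* We use the following consequence of Shao (1995, Theorem 1.1). For a centered sequence $(U_j)$ with $\rho(r)\le Cr^{-\epsilon}$, and for $a\ge2$,

$$\Big\|\sum_{j\le m}U_j\Big\|_{L^a}\le C'\sqrt m\,\max_j\|U_j\|_{L^a},$$

where $C'$ depends only on $a$, $C$ and $\epsilon$.

(a) With $a=\kappa$, the variables $V_{iq}=h(\Delta\widetilde\varepsilon_{2i}^{(q)})^2$ are bounded in $L^{\kappa/2}$. As a sequence in $i$, they inherit the mixing bound. A second application, followed by Minkowski's inequality in $q$, gives

$$\Big\|\frac1{pM}\sum_{i,q}(V_{iq}-EV_{iq})\Big\|_{L^{\kappa/2}}\le CM^{-1/2}.$$

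Since $\kappa>4$, Borel–Cantelli shows that $(pM)^{-1}\sum V_{iq}$ is bounded. Thus $(pM)^{-1}\sum_i|r_i|^2=O(M/h)=O(n/h^2)\to0$.

(b) Take $r_i=0$. Given $\mathcal F_1$, the entries of $\xi_i$ are independent, and the same inequality bounds their $\kappa$th moments. Hence $\|N_i\|\le C$, and (D.1) bounds the variance in (B.ii) by $Cp$. The formula for $N_i$ follows from independence. ∎

## Appendix B. Proofs of Theorem 2.2 and Corollary 2.1

Part (a) is the case $k=0$ of part (b), since then $D_i=0$ and $\zeta_i=\omega_p$. We prove (b).

*Step 1: the matrix $\Omega$.* Pair the stamps in the two halves of $I_i$ symmetrically. In (2.2), the terms linear in $\psi$ then cancel in expectation, so

$$\frac3\delta E\int_{I_i}g_qg_r\,dt=\frac3{h^3}\sum_{l=0}^{h-1}\Big\{(l+\tfrac12)^2+E\int_0^1\psi^{(q)}\psi^{(r)}du\Big\}=\Omega_{qr}.$$

In particular $\Omega_{qq}\ge3/4$. Hence $\zeta_i\ge\frac34\operatorname{tr}\Sigma'/p$ is bounded away from zero, and $E\zeta_i=\omega_p$.

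*Step 2: freezing the volatility.* Put $u_i=\sqrt{3/\delta}\int_{I_i}G_t\Lambda\,dW_t$. By (B.iii), these vectors are i.i.d.

Divide the blocks $I_i$ into groups of consecutive blocks, with maximal size $o(M)$. In this appendix the groups are singletons; larger groups are used in Appendix C. Let $\gamma_{K,i}$ be the value of $\gamma_{\lfloor Kt\rfloor/K}$ at the left endpoint of the group containing $I_i$.

The process equal to $\gamma_{K,i}$ on $I_i$ is adapted. For fixed $K$, it differs from $\gamma_{\lfloor Kt\rfloor/K}$ on a set of length $o(1)$. Since $M\delta\to1$, Proposition A.1 yields

$$\limsup_p\|(y_i-\gamma_{K,i}u_i)\|_*\le C\epsilon_K,\qquad\limsup_p\Big|\frac1M\sum_i\gamma_{K,i}^2-\theta_p\Big|\le C\epsilon_K.\tag{B.1}$$

*Step 3: conditioning on the factors.* The patterns, $\Xi$ and $(\mathbf I-\Pi)\Lambda W$ are mutually independent. Put

$$u_i'=u_i-f_i,\qquad m_i=E(f_i\mid\Xi),\qquad\tilde f_i=f_i-m_i,\qquad\tilde u_i=\tilde f_i+u_i'.$$

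Given $\Xi$, the entries of $\tilde f_i$ are independent, because each depends on the patterns of one stock. Given $\Xi$ and the patterns, $u_i'$ is centered Gaussian with covariance $P_i=3\delta^{-1}\int_{I_i}G_t\Sigma'G_t\,dt$. This matrix satisfies

$$\|P_i\|\le3\|\Sigma'\|,\qquad|(P_i)_{qr}|\le3|\Sigma'_{qr}|,\qquad EP_i=\Sigma'\circ\Omega.$$

It follows that, given $\Xi$, the $\tilde u_i$ are independent and centered, with covariances $V_i=\Sigma'\circ\Omega+D_i$. Moreover $p\zeta_i=E(|u_i|^2\mid\Xi)\ge\operatorname{tr}V_i$.

Let $\chi_i=1+p^{-1}\sum_qE\{(f_i^{(q)})^4\mid\Xi\}$. Given the patterns, $f_i^{(q)}$ is centered Gaussian with variance at most $3C_0$. So the $\chi_i$ are i.i.d. with bounded moments of every order. We claim that, for symmetric $B$ with $\|B\|\le1$,

$$\operatorname{Var}(\tilde u_i^{\mathrm T}B\tilde u_i\mid\Xi)+\|V_i\|_F^2+m_i^{\mathrm T}V_im_i\le Cp(1+\|\Sigma'\|)\chi_i.\tag{B.2}$$

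For the last two terms, note that $\|\Sigma'\|_F^2\le p\|\Sigma'\|$, and that $|m_i|^2$, $\|D_i\|_F^2$ and $m_i^{\mathrm T}D_im_i$ are each at most $p\chi_i$. The quadratic form has three parts, which we bound given $\Xi$.

- By (D.1), $\tilde f_i^{\mathrm T}B\tilde f_i$ has variance at most $Cp\chi_i$.
- Conditioning also on the patterns shows that $\tilde f_i^{\mathrm T}Bu_i'$ has second moment at most $3\|\Sigma'\|p\chi_i$.
- Given the patterns, $u_i'^{\mathrm T}Bu_i'$ has variance at most $18\|\Sigma'\|_F^2$ and mean $\operatorname{tr}(BP_i)$. Resampling the patterns of stock $q$ changes this mean by at most $6\sum_r|B_{qr}\Sigma'_{qr}|\le6(\sum_r\Sigma_{qr}'^2)^{1/2}$. By the Efron–Stein inequality, $\operatorname{Var}\operatorname{tr}(BP_i)\le18\|\Sigma'\|_F^2$.

This proves (B.2).

*Step 4: the normalization.* We have $u_i=m_i+\tilde u_i$ and $\|\Sigma'\|=o(p)$. Thus (B.2) gives $E\big||u_i|^2/p-\zeta_i\big|\to0$, and by Lemma D.2 the average of these absolute values tends to zero. With (B.1) and Lemma D.1(ii),

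$$\limsup_p\frac1M\sum_i|w_i-\gamma_{K,i}^2\zeta_i|\le C\epsilon_K.$$

The variable $\zeta_i$ depends only on the increments of $W$ in $I_i$. So the $\gamma_{K,i}^2(\zeta_i-\omega_p)$ are martingale differences, and their average tends to zero.

Apply Lemma D.1(iii) with $\tau_i=\gamma_{K,i}^2\zeta_i$, use (B.1), and let $K\to\infty$. Since the signs of the columns do not affect $s$,

$$\bar w-\theta_p\omega_p\to0,\qquad s\big((y_i/\sqrt{w_i})\big)-s\big((u_i/\sqrt{\zeta_i})\big)\to0.\tag{B.3}$$

*Step 5: removing the conditional means.* We have $m_i=\sqrt{3/\delta}\int_{I_i}(EG_t)\,d\Xi_t$, and the function $EG_t$ is the same on every block. Choose $J\to\infty$ with $Jk=o(p)$. Define $m_i^J$ by replacing $EG_t$ with its averages $G^{(1)},\dots,G^{(J)}$ on $J$ equal subintervals of $I_i$.

The total variation bound after (2.2) gives $E|m_i-m_i^J|^2\le Cp/J$. By Lemma D.2, $\|(m_i-m_i^J)\|_*\to0$. All $m_i^J$ lie in $\sum_{l\le J}G^{(l)}\operatorname{range}(\Pi)$, which has dimension at most $Jk$. By Lemma D.1(i), we may replace $u_i$ by $\tilde u_i$ in (B.3).

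*Step 6: conclusion.* Work given $\Xi$. By (B.2) and Lemma D.3, $s((\tilde u_i/\sqrt{\zeta_i}))$ differs by $o(1)$ from the expectation of $s$ for independent Gaussian columns with covariances $V_i/\zeta_i$.

These covariances have traces at most $p$ and norms at most $C(\|\Sigma'\|+\sqrt{p\chi_i})$. By Borel–Cantelli, $\max_i\chi_i\le\sqrt p$ for large $p$, so the norms are uniformly $o(p)$. Lemma D.4(ii) shows that the expectation is $s[V_i/\zeta_i]+o(1)$. Dilating by $\bar w$ and using (B.3) proves the theorem. ∎

*Proof of Corollary 2.1.* Let $\beta(u)=u-\lfloor u\rfloor-1/2$. With $L$ equally spaced trades, $\phi(u)=\lfloor Lu\rfloor/L$ almost everywhere, so

$$\psi_L(u)=\beta(u)-\frac{\beta(Lu)}L-\frac1{2L}.$$

Franel's classical identity states that $\int_0^1\beta(Lu)\beta(L'u)du=\gcd(L,L')^2/(12LL')$. It follows from Parseval's formula and the expansion $\beta(u)=-\sum_{l\ge1}\sin(2\pi lu)/(\pi l)$. Therefore

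$$\int_0^1\psi_L\psi_{L'}\,du=\frac1{12}-\frac1{12L^2}-\frac1{12L'^2}+\frac1{4LL'}+\frac1{12\operatorname{lcm}(L,L')^2}.$$

Take $L'$ independent of $L$ for $q\ne r$, and $L'=L$ for $q=r$. Then (2.5) gives $\Omega_{qr}=3a_0$ and $\Omega_{qq}=3(a_0+a_1)$, and Theorem 2.2(a) applies. Finally $a_1=\int_0^1\operatorname{Var}\psi_L(u)\,du$, which vanishes only if $L$ is constant. ∎

## Appendix C. Proofs of Theorems 2.3 and 3.1

Appendix B uses the observations only through (A.1). When $h\to\infty$, that relation holds with the regular kernel, whatever the actual scheme. The regular scheme satisfies (B.iii), so the results of Appendix B apply. For this scheme $D_i=0$, every entry of $\Omega$ equals $\omega_p=1+1/(2h^2)\to1$, and the $u_i$ are independent $N(0,\omega_p\Sigma)$ vectors.

*Proof of Theorem 2.3.* Take $k=0$ for (a) and $k=\lfloor\sqrt p\rfloor$ for (b). In case (b), $\liminf\operatorname{tr}\Sigma'/p\ge\int\tau\,d\breve H>0$. In both cases Theorem 2.2 gives $F^{\mathcal B_M}\approx\mathrm{DE}[A/\zeta_i^0]$, where

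$$A=\theta_p\omega_p\Sigma',\qquad\zeta_i^0=1+\sum_{l\le k}\frac{\lambda_l(\Sigma)}p(Z_{il}^2-1)\ge\frac{\operatorname{tr}\Sigma'}p,$$

and the $Z_{il}$ are independent standard normal variables.

We have $F^A\to H$. Since $\lambda_l(\Sigma)/p\le1/l$, the coefficients in $\zeta_i^0$ converge to $(\alpha_l)$ in $\ell^2$. Thus $\zeta_1^0$ converges in law to $\zeta$, with $\zeta=1$ in case (a). By Lemma D.2, the empirical law of the $\zeta_i^0$ has the same limit.

For $x,b>0$, define

$$R_p(b)=\frac1M\sum_i\Big(b\zeta_i^0+\frac pM\int\frac{\tau b}{\tau b+x}\,dF^A(\tau)\Big)^{-1}.$$

This function decreases strictly and continuously from $\infty$ to $0$. If $R_p(b_p)=1$, substitution shows that $T=(b_pA+x\mathbf I)^{-1}$ solves (2.3). Moreover $R_p$ converges pointwise to

$$R(b)=E_\zeta\Big(b\zeta+c\int\frac{\tau b}{\tau b+x}\,dH(\tau)\Big)^{-1},$$

which also decreases strictly from $\infty$ to $0$. Hence $b_p$ tends to the unique root $b$ of $R(b)=1$, and $s[A/\zeta_i^0]\to\int(\tau b+x)^{-1}dH(\tau)$.

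This proves convergence, and (2.6) at $z=-x$ for large $x$. The root is analytic in $x>0$ by the implicit function theorem, so (2.6) extends to all $z<0$. When $\zeta=1$, (2.6) reduces to (1.2). This proves (a) and (b).

For (c), pass to a subsequence along which every $\lambda_l(\Sigma)/p$ converges and $\alpha_1>0$. Then $\zeta$ is nonconstant with mean 1. Suppose that the limit in (b) equals $\mathrm{MP}(c,H)$.

For large $-z$, the number $b_0=1-c(1+zm)$ lies in $(0,1)$. Both $b$ and $b_0$ satisfy the first equation in (2.6). Its right side is strictly decreasing in $b$, because $H$ is not concentrated at zero. So $b=b_0$, and the second equation becomes $E_\zeta(b\zeta+1-b)^{-1}=1$. This contradicts the strict form of Jensen's inequality. ∎

*Proof of Theorem 3.1.* Use (B.1) with the groups of Section 3. For each group $J$, put $U_J=|\sum_{i\in J}(|u_i|^2/p-\omega_p)|$. The $U_J$ are independent, with $\|U_J\|_{L^4}\le C\sqrt\ell$. Thus $M^{-1}\sum_JU_J$ has mean $O(\ell^{-1/2})$ and fourth central moment $O(M^{-2})$, and it tends to zero.

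Since $\gamma_{K,i}$ is constant on groups, (B.1) and Lemma D.1(ii) give

$$\limsup_p\frac1M\sum_i|w_i^\sharp-\omega_p\gamma_{K,i}^2|\le C\epsilon_K.$$

Apply Lemma D.1(iii) and let $K\to\infty$. We obtain $\bar w\to\theta$ and

$$s\Big(\big(y_i/\sqrt{w_i^\sharp}\big)\Big)-s\big((u_i/\sqrt{\omega_p})\big)\to0.$$

The vectors $u_i/\sqrt{\omega_p}$ are independent $N(0,\Sigma)$. The theorem of Silverstein quoted in Section 1 requires no bound on $\|\Sigma\|$, and gives the limit $\mathrm{MP}(c,\breve H)$. Dilation by $\theta$ finishes the proof. ∎

## Appendix D. Useful lemmas

**Lemma D.1.** *Let $x\ge1$, and let $U=(u_i)$ and $U'=(u_i')$ be $p\times M$ matrices.*

*(i) $|s(U)-s(U')|\le\min\{\|U-U'\|_*,\ \operatorname{rank}(U-U')/p\}$.*

*(ii) $(pM)^{-1}\sum_i\big||u_i|^2-|u_i'|^2\big|\le\|U-U'\|_*(\|U\|_*+\|U'\|_*)$.*

*(iii) Let $w_i^\sharp$ be the group averages of the $w_i$ for any partition, possibly into singletons. Let $\tau_i\ge\tau_0>0$ be constant on groups, with average $\bar\tau$, and put $\Delta=M^{-1}\sum_i|w_i^\sharp-\tau_i|$. Then $\hat y_i=y_i/\sqrt{w_i^\sharp}$ satisfies*
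$$\|(\hat y_i)\|_*\le1,\qquad|\bar w-\bar\tau|\le\Delta,\qquad\|(\hat y_i-y_i/\sqrt{\tau_i})\|_*^2\le\Delta/\tau_0.$$

*Proof.* The function $\sigma\mapsto(\sigma^2+x)^{-1}$ is 1-Lipschitz, so the first bound in (i) follows from the Hoffman–Wielandt inequality for singular values. The second follows from the rank inequality, which bounds the uniform distance between the two ESDs by $\operatorname{rank}(U-U')/p$ (Bai and Silverstein 2010, Theorem A.44). Part (ii) is Cauchy–Schwarz.

The first two bounds in (iii) are immediate. Summing within groups bounds the last quantity by $M^{-1}\sum_i(\sqrt{w_i^\sharp}-\sqrt{\tau_i})^2/\tau_i\le\Delta/\tau_0$. ∎

**Lemma D.2.** *For each $p$, let $U_1,\dots,U_N$ be adapted to a filtration $(\mathcal G_i)$, where $N\ge p/C$. If $E|U_i|^a\le C$ for some $a>2$, then $N^{-1}\sum_i\{U_i-E(U_i\mid\mathcal G_{i-1})\}\to0$ almost surely.*

*Proof.* By the Burkholder and Minkowski inequalities, the $a$th absolute moment is $O(p^{-a/2})$. This is summable. ∎

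For a random vector $u$, let $\nu(u)^2$ be the supremum of $\operatorname{Var}(u^{\mathrm T}Bu)$ over symmetric $B$ with $\|B\|\le1$. If $u\sim N(0,A)$, then $\nu(u)^2\le2\|A\|_F^2$. If $u$ has independent centered entries with variances $d_q$, then

$$\operatorname{Var}(u^{\mathrm T}Bu)=\sum_qB_{qq}^2\operatorname{Var}\{(u^{(q)})^2\}+2\sum_{q\ne r}B_{qr}^2d_qd_r\le3\sum_qE(u^{(q)})^4,\tag{D.1}$$

because the rows of $B$ have length at most 1.

The next lemma is a Lindeberg replacement argument. For universality under concentration of quadratic forms, see Bai and Zhou (2008) and Yaskov (2014).

**Lemma D.3.** *Let each of $U$ and $U'$ have independent columns, with $Eu_iu_i^{\mathrm T}=Eu_i'u_i'^{\mathrm T}$. For $x\ge1$,*
$$|Es(U)-Es(U')|\le\frac2{pM}\sum_i\{\nu(u_i)+\nu(u_i')\},\qquad P(|s(U)-Es(U)|>\epsilon)\le2e^{-2\epsilon^2p^2/M}.$$

*Proof.* Let $Q_i$ be the resolvent at $-x$ with column $i$ removed. The Sherman–Morrison formula gives

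$$p\,s(U)=\operatorname{tr}Q_i-\frac{u_i^{\mathrm T}Q_i^2u_i/M}{1+u_i^{\mathrm T}Q_iu_i/M}.$$

The fraction lies in $[0,1]$, so McDiarmid's inequality gives the tail bound. The function $(a,b)\mapsto a/(1+b)$ has partial derivatives bounded by 1 on the convex set $0\le a\le b$. Take $U$ and $U'$ independent, and replace one column at a time. Given $Q_i$, the quadratic forms in $u_i$ and $u_i'$ have equal means. The $i$th replacement therefore changes $Es$ by at most $2\{\nu(u_i)+\nu(u_i')\}/(pM)$. ∎

The last lemma uses the standard leave-one-out method, in the form of Louart and Couillet (2018), and Gaussian concentration as in Guionnet and Zeitouni (2000). We include a proof because we need covariances whose norms are only $o(p)$.

**Lemma D.4.** *Let $A_1,\dots,A_M$ be nonnegative definite. Put $\tau_*=\max_i\operatorname{tr}A_i/M$ and $\eta=\max_i\|A_i\|/M$, and let $x\ge\max(1,2\tau_*)$.*

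*(i) Equation (2.3) has a unique nonnegative definite solution. The distribution $\mathrm{DE}[A_i]$ exists, has mean at most $(pM)^{-1}\sum_i\operatorname{tr}A_i$, and is dilated by $a$ when all $A_i$ are multiplied by $a>0$. It equals $\mathrm{MP}(p/M,F^A)$ when all $A_i=A$.*

*(ii) If the $u_i\sim N(0,A_i)$ are independent, then, with an absolute constant $C$,*
$$|Es(U)-s[A_i]|\le C\sqrt\eta,\qquad P(|s(U)-Es(U)|>\epsilon)\le2e^{-\epsilon^2p/(2\eta)}.$$

*(iii) If $x$ is also admissible for $(A_i')$, then for any couplings of $u_i\sim N(0,A_i)$ and $u_i'\sim N(0,A_i')$,*
$$|s[A_i]-s[A_i']|^2\le\frac1{pM}\sum_iE|u_i-u_i'|^2.$$

*Proof.* Denote the right side of (2.3) by $\Phi(T)$, and put $e_i(T)=\operatorname{tr}(A_iT)/M$. For a unit vector $v$,

$$\frac1M\sum_i\frac{|A_i^{1/2}\Phi(T)v|^2}{1+e_i(T)}\le v^{\mathrm T}\Phi(T)v\le\frac1x.\tag{D.2}$$

The resolvent identity gives

$$\Phi(T)-\Phi(T')=\frac1M\sum_i\frac{e_i(T)-e_i(T')}{\{1+e_i(T)\}\{1+e_i(T')\}}\,\Phi(T)A_i\Phi(T').$$

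By Cauchy–Schwarz and (D.2), its norm is at most $(\tau_*/x)\|T-T'\|\le\|T-T'\|/2$. So $\Phi$ is a contraction of the nonnegative definite cone and has a unique fixed point $T$.

We next prove (ii), with $s[A_i]$ read as $p^{-1}\operatorname{tr}T$. Let $Q=(UU^{\mathrm T}/M+x\mathbf I)^{-1}$, and let $Q_i$ be its version without column $i$. Put $e_i=e_i(EQ)$, $d_i=u_i^{\mathrm T}Q_iu_i/M$ and $\widetilde T=\Phi(EQ)$. For a unit vector $v$,

$$\frac1M\sum_i(v^{\mathrm T}Qu_i)^2\le\frac1x.\tag{D.3}$$

Write $u_j=A_j^{1/2}z_j$ with standard Gaussian $z_j$. The gradient of $v^{\mathrm T}Qv$ in $z_j$ is $-2M^{-1}(v^{\mathrm T}Qu_j)A_j^{1/2}Qv$. By (D.3), $v^{\mathrm T}Qv$ is Lipschitz in $(z_j)$ with constant $2\sqrt\eta\,x^{-3/2}$. Now decompose

$$d_i-e_i=\Big(d_i-\frac{\operatorname{tr}A_iQ_i}M\Big)+\frac{\operatorname{tr}A_i(Q_i-Q)}M+\frac{\operatorname{tr}A_i(Q-EQ)}M.$$

Given $Q_i$, the first term is a centered Gaussian quadratic form, so its $L^4$ norm is at most $C\sqrt{\eta\tau_*}/x$. The second is at most $\eta/x$, since $Q_i-Q$ has rank at most one. Diagonalizing $A_i$ and using Gaussian concentration bounds the $L^4$ norm of the third by $C\tau_*\sqrt\eta\,x^{-3/2}$. As $\eta\le\tau_*\le x/2$, we get $\|d_i-e_i\|_{L^4}\le C\sqrt\eta$.

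The identities $Q_iu_i=(1+d_i)Qu_i$ and $Q=Q_i-M^{-1}Qu_iu_i^{\mathrm T}Q_i$ give

$$Q-\widetilde T=\frac1M\sum_iQ\Big(\frac{A_i}{1+e_i}-u_iu_i^{\mathrm T}\Big)\widetilde T=\frac1M\sum_i\Big\{\frac{Q_i(A_i-u_iu_i^{\mathrm T})\widetilde T}{1+e_i}+Qu_ib_i^{\mathrm T}\Big\},$$

where

$$b_i^{\mathrm T}=\frac{\{(d_i-e_i)u_i^{\mathrm T}-M^{-1}u_i^{\mathrm T}Q_iA_i\}\widetilde T}{1+e_i}.$$

The first term in braces has mean zero. For a unit vector $v'$, Hölder's inequality and $\|A_i^{1/2}Q_iA_i^{1/2}\|/M\le\eta/x$ yield

$$E(b_i^{\mathrm T}v')^2\le C\eta\,\frac{|A_i^{1/2}\widetilde Tv'|^2}{1+e_i}.$$

By Cauchy–Schwarz, (D.2) and (D.3), $\|EQ-\Phi(EQ)\|\le C\sqrt\eta$. The contraction property then gives $\|EQ-T\|\le2C\sqrt\eta$, which proves the first bound in (ii). By Lemma D.1(i), $s(U)$ is $\sqrt{\eta/p}$-Lipschitz in $(z_j)$. Gaussian concentration gives the second bound.

To finish (i), fix $p$ and $M$. Take $rM$ independent Gaussian columns in dimension $rp$, of which $r$ have covariance $\mathbf I_r\otimes A_i$ for each $i$. The fixed point becomes $\mathbf I_r\otimes T$, the value of $\tau_*$ is unchanged, and $\eta$ becomes $\eta/r$.

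By (ii), the transforms of the expected ESDs tend to $p^{-1}\operatorname{tr}T$ as $r\to\infty$. These distributions all have mean $(pM)^{-1}\sum_i\operatorname{tr}A_i$, so they converge weakly to a distribution, which is $\mathrm{DE}[A_i]$. The mean bound and the dilation property follow. When all $A_i=A$, Silverstein's theorem identifies the limit.

For (iii), build both enlarged matrices from independent copies of the coupled pairs. Apply Lemma D.1(i), take expectations and let $r\to\infty$. ∎
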